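# Nearly Tight Storage Bounds for Offline RL with Options

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu and Leung (2023) observe that logging one tuple per option switch takes less storage than logging every primitive transition. We determine how much further the storage can be reduced when each episode is encoded once into an append-only log. Consider tabular problems with horizon $H$ and concentrability $C$. Suppose the behavior policy selects at most $z$ options per episode on average, and does so at no more than $\bar z$ distinct timestep-state pairs. We assume $C\ge8$, $19\le z\le\min\{\bar z,H/2\}$, and an accuracy $\epsilon$ below an absolute constant. Up to logarithmic factors, learning then takes $K_0=CH^2\bar z/\epsilon^2$ episodes in the worst case. If the encoding rule is fixed in advance, $K_0z$ bits are necessary and sufficient. If it may depend on earlier log entries, the answer is $K_0\min\{z,\bar z^{2/3}\}$ bits. The latter is attained with $\tilde O(K_0)$ episodes and a single update of the rule, by storing tuples with a probability that depends on their temporal-difference error. The exponent $2/3$ is also tight for primitive actions, provided that $H$ is large, the number of states is at least a fixed power of $H$, and there are at least $C/2$ actions.

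## 1 Introduction

Options (Sutton et al., 1999) let an agent plan over a long horizon while making few decisions. Hu and Leung (2023) began the statistical study of options in offline reinforcement learning (RL). They compare a dataset $\mathcal D_1$ of state-option-utility tuples with a dataset $\mathcal D_2$ of primitive transitions. One advantage they find for $\mathcal D_1$ is storage: an episode takes $Z^\rho$ tuples on average instead of $H$, where $Z^\rho$ is the expected number of options selected by the behavior policy $\rho$.

Their comparison concerns two particular formats. A vehicle or a medical device that reports an episode could also subsample it, hash it, or summarize it using what earlier reports have revealed. This raises the question of how small the log can be. To our knowledge, the answer is not known even for primitive actions.

We answer it up to logarithmic factors, in the parameter range given in the abstract. First, we prove lower bounds for arbitrary encodings of single episodes. Second, we match them with **PE**ssimistic **V**alue **I**teration from **S**parse logs (PEVIS), a polynomial-time algorithm. With $K_0=CH^2\bar z/\epsilon^2$, the worst-case costs are as follows, and the two entries in each row are attained together.

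| Encoding rule | Episodes | Total bits |
|---|---|---|
| Oblivious (fixed in advance) | $\tilde\Theta(K_0)$ | $\tilde\Theta(K_0\,z)$ |
| Adaptive (may read the log) | $\tilde\Theta(K_0)$ | $\tilde\Theta(K_0\min\{z,\bar z^{2/3}\})$ |

Thus no fixed format improves on $\mathcal D_1$ in the worst case, whereas an adaptive format does so exactly when $\bar z\ll z^{3/2}$. Third, we treat primitive actions. With $S\ge H^{\Omega(1)}$ states, large $H$, and at least $C/2$ actions, the optimal storage is $\tilde\Theta(CH^3S\min\{H,(HS)^{2/3}\}/\epsilon^2)$ bits. When $S\ll\sqrt H$, almost all transitions can therefore be discarded on arrival without losing the minimax sample complexity.

## 2 Related Work

**Learning with Options.** For $\mathcal D_1$, Hu and Leung (2023) show that $\Omega(CHZ^*\bar Z^*/\epsilon^2)$ episodes are necessary and $\tilde O(CH^3Z^*\bar Z^*/\epsilon^2)$ suffice, where $Z^*$ and $\bar Z^*$ are defined in Section 3.1. The resulting storage guarantee is $\tilde O(CH^3Z^*\bar Z^*Z^\rho/\epsilon^2)$ tuples. Recent work studies hierarchical best-policy identification (Jonsson et al., 2026) and the evaluation of hierarchical policies from primitive transitions (Deng and Hanna, 2026).

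**Offline RL.** With primitive actions, the minimax number of episodes is $\tilde\Theta(CH^3S/\epsilon^2)$ (Xie et al., 2021; Li et al., 2024). Such a dataset contains $\tilde\Theta(CH^4S/\epsilon^2)$ transitions. We use the reference-advantage decomposition (Zhang et al., 2020; Xie et al., 2021), and our first hard family modifies the one of Xie et al. (2021). Ren and Xie (2026) study a particular coarsening of the data, in which an outcome label replaces the rewards.

**Learning from Compressed Data.** Ziomek et al. (2022) give one-round communication bounds for offline linear value prediction. Salgia and Chi (2024) study communication in federated Q-learning with a generative model. Our testing lemma follows the approach developed for distributed estimation (Zhang et al., 2013; Shamir, 2014; Acharya et al., 2023). Sampling by temporal-difference (TD) error appears in prioritized replay (Schaul et al., 2016), and subsampling by the residual of a pilot fit appears in Fithian and Hastie (2014).

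**Cube-Root Bounds.** Proposition 1 adapts the spread and second-moment argument of Paterson et al. (2009) for the maximum overhang problem. The nested walks behind Theorem 4 are inspired by the low-width programs of Braverman et al. (2021) for the coin problem.

## 3 Preliminaries

### 3.1 Episodic MDP with Options

We consider a time-inhomogeneous MDP with $S$ states, $A$ actions, horizon $H$, rewards in $[0,1]$, and a fixed initial state. Each of its $O$ options consists of a Markov policy and Markov termination probabilities. A hierarchical policy $\mu$ selects an option at the start and whenever the current option terminates. Its choice has law $\mu(\cdot|x)$, where $x=(h,s)$ is the current *decision point*. We write $x_1$ for the initial point and $\bot$ for the end of the episode. All value functions vanish at $\bot$.

Running option $o$ from $x$ produces a *tuple* $(x,o,u,x')$, where $u$ is the reward collected and $x'$ is the next decision point. Define
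$$\mathcal TV(x,o):=\mathbb E[u+V(x')\mid x,o].$$
The optimal value satisfies $V^*(x)=\max_o\mathcal TV^*(x,o)$, and $\mathrm{SubOpt}(\mu):=V^*(x_1)-V^\mu(x_1)$.

Let $\theta^\mu(x,o)$ be the probability that $\mu$ selects $o$ at $x$ during an episode, and let $\theta^\mu(x):=\sum_o\theta^\mu(x,o)$. Set
$$Z^\mu:=\sum_x\theta^\mu(x),\qquad D^\mu:=|\{x:\theta^\mu(x)>0\}|.$$
For a deterministic optimal policy $\mu^*$, we write $\theta^*:=\theta^{\mu^*}$, $Z^*:=Z^{\mu^*}$, and $\bar Z^*:=D^{\mu^*}$.

The following proposition limits the total TD error along an episode. It is proved in Appendix F.1.

**Proposition 1.** *Let $\mu$ be any hierarchical policy, let $V$ take values in $[0,H]$, and put $y:=|u+V(x')-V(x)|/H$. Define*
$$\kappa^\mu:=\frac1H\sum_x\theta^\mu(x)\big(\mathbb E_\mu[u+V(x')\mid x]-V(x)\big)_+ .$$
*Then each of the following is at most $8(1+\kappa^\mu)$:*
$$\sum_x\theta^\mu(x)\,\mathbb E_\mu[y^2|x],\qquad \sum_x\theta^\mu(x)^2\,\mathbb E_\mu[y|x],\qquad (D^\mu)^{-1/3}\sum_x\theta^\mu(x)\,\mathbb E_\mu[y|x].$$

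### 3.2 Offline RL with Limited Storage

An unknown hierarchical policy $\rho$ generates $K$ independent episodes. We use the coverage condition that Hu and Leung (2023) impose on $\mathcal D_1$.

**Assumption 1** (Concentrability)**.** Some deterministic optimal policy satisfies $\theta^*(x,o)\le C\theta^\rho(x,o)$ for all $(x,o)$.

**Definition 1** (Logging protocol)**.** An encoder sees all of episode $k$, including its options and primitive actions, and appends a binary string $M_k$ to the log. The episode is then discarded.

- An *oblivious* encoder uses only this episode, the index $k$, a public random seed, and fresh private randomness.
- An *adaptive* encoder may also use $M_1,\dots,M_{k-1}$.

For each value of the seed and of the earlier strings, the possible values of $M_k$ form a prefix-free set. A learner outputs a hierarchical policy $\hat\mu$ from the log and the seed.

The protocol knows the states, actions, options, and horizon. It never influences behavior, so learning remains offline.

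Let $\mathcal I(C,z,\bar z)$ be the class of instances that satisfy Assumption 1, $Z^\rho\le z$, and $D^\rho\le\bar z$. Assumption 1 gives $\bar Z^*\le\bar z$ on this class. A protocol is *$\epsilon$-accurate with $B$ bits* on a class if, on every instance in it,
$$\mathbb E[\mathrm{SubOpt}(\hat\mu)]\le\epsilon\qquad\text{and}\qquad\mathbb E\sum_k|M_k|\le B.$$
Our lower bounds are as follows. The proof is in Appendix B.

**Theorem 1** (Information-theoretic lower bounds)**.** *There is an absolute constant $c_0>0$ with the following property. Let $C\ge8$, $19\le z\le\min\{\bar z,H/2\}$, $0<\epsilon\le c_0$, and $K_0:=CH^2\bar z/\epsilon^2$. For each claim below, there are state, action, and option sets with $S\le\bar z$ and $A=O\le C$ for which the claim holds for every protocol that is $\epsilon$-accurate with $B$ bits on $\mathcal I(C,z,\bar z)$.*

*(a) $K\ge c_0K_0$.*

*(b) If the protocol is oblivious, then $B\ge c_0K_0z$.*

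*(c) $B\ge c_0K_0\min\{z,\bar z^{2/3}\}$.*

*The claims remain true if $\rho$ is known and the class is restricted to $Z^*\le z$.*

Parts (b) and (c) hold for every $K$, so observing more episodes cannot compensate for a smaller log.

## 4 The PEVIS Algorithm

The encoder first rounds each utility to a neighboring integer, randomly and without bias. This preserves $\mathcal T$, and the rounded utility is still at most the option's duration. From now on, $u$ denotes the rounded value. A tuple then takes $O(\log(2HSO))$ bits, including a delimiter.

The logging rule has a budget $m\ge1$ and a *priority function* $\psi:[0,1]\to[1/H,\infty)$.

**Subroutine 1** Logging

1. Divide the episodes into consecutive batches I, II, and III. Batches I and III each consist of $H$ groups of $\lfloor K/(3H)\rfloor$ episodes. Batch II contains the rest.
2. From an episode in group $(\mathrm I,h)$ or $(\mathrm{III},h)$, store only the tuple that starts at timestep $h$, if there is one.
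3. From an episode in batch II, store each tuple independently with probability $p:=\min\{1,m\psi(y)\}$. Here $e:=u+\bar V(x')-\bar V(x)$, $y:=|e|/H$, and $\bar V$ is computed from batch I in step 1 of Algorithm 2.

Fix $\xi\in(0,1/H]$ and let $L:=\log(40H^2SOK/\xi)$. For a per-episode statistic $X\in[-\lambda,\lambda]$ and a set $G$ of $n$ episodes, define
$$\mathrm{LCB}_G[X]:=\overline X-2\sqrt{L\,\overline{X^2}/n}-5\lambda L/n,$$
where the bars denote averages over $G$. We use $\lambda=2H$ in batches I and III, and $\lambda=H^2$ in batch II.

For a function $\ell$, let $\mathrm{Cert}_h(\ell)$ be the largest $q\in\{0,\frac1K,\frac2K,\dots,H-h+1\}$ with $\ell(q)>0$, or $0$ if there is none. Let $\mathbb I_{x,o}$ indicate that a tuple starting with $(x,o)$ was stored from the episode, and let $\mathbb I_x:=\sum_o\mathbb I_{x,o}$.

**Algorithm 2** PEVIS

1. For $h=H,\dots,1$ and each $x=(h,s)$, set
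$$\bar V(x)\leftarrow\max_{\mathbb I\in\{\mathbb I_x\}\cup\{\mathbb I_{x,o}\}_o}\mathrm{Cert}_h\Big(q\mapsto\mathrm{LCB}_{\mathrm I,h}\big[\mathbb I\cdot(u+\bar V(x')-q)\big]\Big).$$
2. For $h=H,\dots,1$, each $x=(h,s)$, and each $o$, define
$$\ell_1(q):=\mathrm{LCB}_{\mathrm{III},h}\big[\mathbb I_{x,o}(u+\hat V(x')-q)\big],$$
$$\ell_2(q):=\mathrm{LCB}_{\mathrm{II}}\big[\mathbb I_{x,o}\,e/p\big]+\mathrm{LCB}_{\mathrm{III},h}\big[\mathbb I_{x,o}(\hat V(x')-\bar V(x')+\bar V(x)-q)\big].$$
Set $\hat Q(x,o)\leftarrow\max\{\mathrm{Cert}_h(\ell_1),\mathrm{Cert}_h(\ell_2)\}$ and $\hat V(x)\leftarrow\max_o\hat Q(x,o)$.
3. Output a policy $\hat\mu$ that is greedy with respect to $\hat Q$.

Both $\ell_1(q)$ and $\ell_2(q)$ are lower confidence bounds on $\theta^\rho(x,o)(\mathcal T\hat V(x,o)-q)$. PEVIS tests only the sign of this quantity, so it does not need the visit counts that subsampling has erased. The next theorem is proved in Appendix C.

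**Theorem 2** (Suboptimality for a general priority)**.** *Under Assumption 1, if $K\ge3H$, then with probability at least $1-\xi$,*
$$\mathrm{SubOpt}(\hat\mu)\le cH\sqrt{\frac{LC\bar Z^*}{K}\Big(1+\frac{\Lambda}{m}\Big)}+\frac{cL^{3/2}CH^2\bar Z^*}{K},\tag{1}$$
*where $c$ is an absolute constant and $\Lambda=\sum_x\theta^*(x)\,\mathbb E_{\mu^*}[y^2/\psi(y)\mid x]$.*

**Remark 1.** The storage depends on the total of $\psi(y)$ along episodes of $\rho$, while the error depends on the total of $y^2/\psi(y)$ along episodes of $\mu^*$. We therefore need Proposition 1 for both policies. The pooled test $\mathbb I_x$ in step 1 is included to keep $\kappa^\rho$ bounded.

## 5 Logging Rules and Storage Analysis

### 5.1 Learning with Options

Suppose that bounds $Z^\rho\le z\le H$ and $D^\rho\le\bar z$ are known. The choices $z=H$ and $\bar z=HS$ are always valid. We use the priorities
$$\psi_{\rm ob}(y):=\frac1z,\qquad\psi_{\rm ad}(y):=\frac1z+\frac{y}{\bar z^{1/3}}+y^2.$$
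The first gives an oblivious protocol. The second requires the encoder to read the log once, after batch I. The proof of the following theorem is in Appendix D.

**Theorem 3** (Storage and suboptimality)**.** *Suppose that Assumption 1 holds, $Z^\rho\le z\le H$, $D^\rho\le\bar z$, and $K\ge LH\bar z$. With either priority, the expected number of stored tuples is $O(mK)$. With probability at least $1-\xi$, Inequality (1) holds with*
$$\Lambda=z\quad\text{for }\psi_{\rm ob},\qquad\Lambda=\min\big\{z,\ Z^*,\ (\bar Z^*)^{1/2}\bar z^{1/6}\big\}\quad\text{for }\psi_{\rm ad}.$$

Take $\xi=\epsilon/(2H)$, and take $m=z$ for $\psi_{\rm ob}$ or $m=\min\{z,\bar z^{2/3}\}$ for $\psi_{\rm ad}$. Since $\bar Z^*\le\bar z$, we obtain bounds that match Theorem 1.

**Corollary 1** (Optimal storage)**.** *Let $z\le H$ and $\epsilon\in(0,1]$. On $\mathcal I(C,z,\bar z)$, PEVIS is $\epsilon$-accurate with $\tilde O(K_0)$ episodes. It uses $\tilde O(K_0z)$ bits with oblivious logging and $\tilde O(K_0\min\{z,\bar z^{2/3}\})$ bits with adaptive logging.*

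Varying $m$ gives the whole trade-off. In the range of Theorem 1, adaptive logging with an average of $m\ge1$ tuples' worth of bits per episode requires $\tilde\Theta\big(K_0(1+\min\{z,\bar z^{2/3}\}/m)\big)$ episodes.

### 5.2 Learning with Primitive Actions

When the options are the actions, we may take $z=H$ and $\bar z=HS$. The instances for Theorem 1(c) would then need about $(HS)^{1/3}$ states per timestep, which is too many when $S\ll\sqrt H$. Appendix E removes this obstacle.

**Theorem 4** (Primitive actions)**.** *For each $\alpha>0$ there are $H_\alpha,c_\alpha>0$ with the following property. Let $H\ge H_\alpha$, $S\ge H^\alpha$, $8\le C\le2A$, and $0<\epsilon\le c_\alpha$. Consider all primitive-action instances that satisfy Assumption 1. The least $B$ for which an $\epsilon$-accurate protocol exists is*
$$\tilde\Theta\Big(\frac{CH^4S}{\epsilon^2}\Big)\ \text{ if oblivious},\qquad\tilde\Theta\Big(\frac{CH^3S}{\epsilon^2}\min\{H,(HS)^{2/3}\}\Big)\ \text{ if adaptive}.$$
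*The constants may depend on $\alpha$. Both bounds are attained with $\tilde O(CH^3S/\epsilon^2)$ episodes.*

### 5.3 Further Discussion

- **Temporal abstraction.** The class of Hu and Leung (2023) assumes $Z^*\le z^*$ and $\bar Z^*\le\bar z^*$, but does not limit how often $\rho$ switches. Apply Theorem 3 with $\psi_{\rm ad}$, $z=H$, $\bar z=HS$, and $m=z^*$. For $\epsilon\le1$, it shows that $\tilde O(CH^2\bar z^*/\epsilon^2+H^2S)$ episodes suffice, with $O(z^*)$ tuples each on average. This holds even if $\rho$ switches at every timestep. In the range of Theorem 1, the factor $z^*$ in the storage is necessary when $\bar z^*\ge(z^*)^{3/2}$. In the minimax sense, then, a small $Z^*$ saves storage, but by Theorem 1(a) it does not save episodes.

- **Scope of the model.** The lower bounds concern separately encoded episodes, as when each episode comes from a different patient or device. They do not apply to a machine that merges many raw episodes into rewritable counters.

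## 6 Conclusions

We have determined the worst-case size of an append-only log for tabular offline RL with options, up to logarithmic factors and in the range of Theorem 1. State-option tuples are optimal among oblivious formats. One update of the encoding rule gives the full benefit of adaptivity. We have not determined the optimal storage for $1\ll\epsilon\le H$, for primitive actions with $S=H^{o(1)}$, or for oblivious logging when $Z^*\ll Z^\rho$.

## A Notations

We write $[J]=\{1,\dots,J\}$ and $H'=\lfloor H/2\rfloor$. The letter $c$ denotes a positive absolute constant that may change from line to line. The symbols $\gtrsim$ and $\asymp$ hide such constants. The symbols $\tilde O$ and $\tilde\Theta$ also hide powers of $\log(2CHSO\bar z/\epsilon)$. Logarithms and information quantities use the natural base.

## B Proof of Theorem 1

### B.1 Construction of Hard Instances

A *template* of length $T\le H/2$ is a layered Markov chain. It has one start node at timestep $1$ and two end nodes, *win* and *lose*, at timestep $T+1$. Its width is the size of its largest layer.

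A template has $n$ *marked* nodes. At a marked node $i$, a fair coin $Y\in\{\pm1\}$ is tossed with probability $p_0$, and it sends the chain to $i^+$ or $i^-$. If there is no toss, the chain moves to a third node. Thus the path determines all tosses and their outcomes.

Let $J:=\lfloor C/4\rfloor\ge2$. Given $\delta\le1/2$ and $v\in[J]^n$, we turn the template into an instance as follows.

- The actions are the pairs $(j,\sigma)\in[J]\times\{\pm1\}$. We call $j$ the index and $\sigma$ the sign.
- There is one option per action, and it always plays that action. Options terminate at timesteps $2,\dots,T$, and not again until the episode ends.
- At a marked node $i$, the coin has law $\mathbb P(Y=\pm1)=(1\pm\delta\sigma\mathbb I[j=v_i])/2$. Actions have no other effect.
- The end nodes are absorbing. Win pays $1$ in each of the last $H'$ timesteps. All other rewards are zero.
- The behavior policy is uniform.

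Every policy has $Z^\mu=T$, and $D^\rho$ is at most the number of non-end nodes. Under $\rho$, the path has the law of the template.

Our choices of $\delta$ will ensure that no path contains more than $1/(2\delta)$ tosses. Under any policy, each path then has between half and twice its template probability. Hence Assumption 1 holds, because $4J\le C$.

We will also have $V^*(i^+)\ge V^*(i^-)$, so $(v_i,+)$ is optimal at $i$. Summing the Bellman gaps along an episode of $\hat\mu$ gives
$$\mathrm{SubOpt}(\hat\mu)\ge\frac{p_0\delta}{2}\sum_i\theta^{\hat\mu}(i)\big(V^*(i^+)-V^*(i^-)\big)\big(1-\hat\mu((v_i,+)|i)\big).\tag{2}$$

Let $\omega_k$ be episode $k$ with its signs erased. Its law does not depend on $v$ or $\delta$. Given $\omega_k$, the signs selected at the decision points are independent. The sign $\sigma_{k,i}$ at node $i$ has mean $\delta Y$ if a coin was tossed there with index $v_i$. All other signs are fair.

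Let $F_k$ be the set of marked nodes $i$ at which episode $k$ tosses a coin with an index other than $v_i$. With $v$ uniform, define
$$\bar\sigma_{k,i}:=\mathbb E_v[\sigma_{k,i}\mid\text{seed},\omega_{\le k},M_{\le k}],\qquad\mathcal E:=\mathbb E\sum_k\sum_{i\in F_k}\bar\sigma_{k,i}^2 .$$
The next two lemmas are proved in Appendices F.2 and F.3.

**Lemma 1.** *Every protocol satisfies*
$$\frac1n\sum_i\mathbb E\big[\hat\mu((v_i,+)|i)\big]\le\frac12+\delta\sqrt{\frac{\mathcal E}{2n(J-1)}}.$$

**Lemma 2.** *Let $\sigma_1,\dots,\sigma_r$ be independent fair signs, and let $M$ be a jointly distributed string from a prefix-free set. Then $\sum_i\mathbb E[\mathbb E[\sigma_i|M]^2]\le2\mathbb E|M|$.*

The right side in Lemma 1 is at most $3/4$ whenever
$$\delta^2\mathcal E\le n(J-1)/8.\tag{3}$$

### B.2 Parts (a) and (b)

Set $T_0:=\lfloor z/7\rfloor$ and $N:=\lfloor\bar z/(7T_0)\rfloor$. The start node leads to one of $N$ lanes, chosen uniformly. Each lane has $T_0+1$ layers of three nodes, whose roles are *live*, *good*, and *bad*. The chain enters at the first live node.

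The live nodes in the first $T_0$ layers are marked, with $p_0=1/T_0$. A toss leads to good if $Y=1$ and to bad otherwise. In all other transitions within a lane, the role is kept. From the last layer, good leads to win and the other two roles lead to lose.

In each layer of each lane, the three roles are assigned to three state names by an independent uniform permutation. These permutations, denoted $\pi$, are part of the instance.

The length is $T_0+2\le z$, there are at most $7NT_0\le\bar z$ non-end nodes, and $n=NT_0\asymp\bar z$. An episode contains at most one toss. Under any policy, each marked node has occupancy at least $1/(3N)$. Also, $V^*(i^+)-V^*(i^-)=H'$.

Apply Lemma 1 for each $\pi$ and average, using concavity of the square root. If (3) holds for the average of $\mathcal E$ over $\pi$, then (2) gives
$$\mathbb E[\mathrm{SubOpt}(\hat\mu)]\ge\delta H'/24.$$
Let $\mathcal E_0$ be a bound on this average that is valid for all $\delta\le1/2$. Taking $\delta=\min\{1/2,\sqrt{n(J-1)/(8\mathcal E_0)}\}$ yields
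$$\epsilon\gtrsim H\min\big\{1,\sqrt{C\bar z/\mathcal E_0}\big\}.\tag{4}$$
Since $|F_k|\le1$, we may take $\mathcal E_0=K$. This proves (a).

For (b), we show that an oblivious encoder cannot tell which sign matters. Fix an episode $k$ and the seed. Let $\mathbb E_0$ refer to the law in which all signs are fair given $\omega=\omega_k$. Let $\sigma_t$ be the sign in layer $t$, and put
$$g_t(\omega):=\mathbb E_0\big[\mathbb E_0[\sigma_t\mid\omega,M_k]^2\bigm|\omega\big].$$
Here $\omega$ records state names and not roles. Since the encoder is oblivious, the function $g_t$ depends on neither $\pi$ nor $v$. By Lemma 2, $\sum_tg_t(\omega)\le2\mathbb E_0[|M_k|\mid\omega]$.

Let $\tau$ be the layer of the toss. If there is no toss, set $\tau=\infty$ and $g_\infty=0$. When $F_k\ne\emptyset$, all signs are conditionally fair. Hence the episode contributes at most $\mathbb E[g_\tau(\omega)]$ to $\mathcal E$.

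After averaging over $\pi$, the names visited within the lane are independent and uniform, whatever the sequence of roles. The lane and the indices are also independent of the roles. So $\omega$ is informative about $\tau$ only through its end node. Each end node has probability at least $1/4$, and it occurs together with $\tau=t$ with probability at most $1/(2T_0)$. Therefore $\mathbb P(\tau=t\mid\omega)\le2/T_0$ for $t\in[T_0]$, and
$$\mathbb E[g_\tau(\omega)]\le\frac4{T_0}\mathbb E_0|M_k|\le\frac8{T_0}\mathbb E|M_k|.$$
The last step holds because the true episode law has density at least $1-\delta\ge1/2$ with respect to the fair one.

Summing over $k$ shows that we may take $\mathcal E_0=8B/T_0$ in (4). This proves (b).

### B.3 Part (c)

Consider a template with $p_0=1$. Suppose that every marked node $i$ has occupancy at least $\theta_0$, and that the win probability from $i^+$ exceeds that from $i^-$ by exactly $\Delta$. Put $W:=n\theta_0\Delta$.

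Lemma 2, applied conditionally on the seed, $\omega_{\le k}$, and $M_{<k}$, gives $\mathcal E\le2B$ for every adaptive protocol. Thus (3) holds for
$$\delta:=\min\Big\{\frac\Delta{2T},\sqrt{\frac{n(J-1)}{16B}}\Big\}.$$
An action changes a transition by at most $\delta/2$ in total variation. So a policy changes the win probability from any node by at most $\delta T/2\le\Delta/4$. It follows that $V^*(i^+)-V^*(i^-)\ge H'\Delta/2$. We also have $\theta^{\hat\mu}(i)\ge\theta_0/2$. By (2), Lemma 1, and $T\le H'$,
$$\epsilon\ge\frac{\delta H'W}{32}\gtrsim\min\Big\{W\Delta,\ HW\sqrt{Cn/B}\Big\}.\tag{5}$$

For an integer $w\ge1$, define the template $G_w$ as follows.

1. Choose a uniform position $a\in\{-4w+1,\dots,4w-1\}$.
2. Take $w^2$ steps of simple random walk, absorbed at $\pm4w$.
3. From the final position $a$, win with probability $(a+4w)/(8w)$.

Mark the nodes with $|a|\le2w$ from which a walk step is taken. The template has length at most $3w^2$, width at most $9w$, at most $19w^3$ non-end nodes, and at least $4w^3$ marked nodes. Its win probability is $1/2$. Since the position is a martingale, $\Delta=1/(4w)$.

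The kernel of the walk restricted to interior positions is symmetric. Hence the occupancy of $a$ after $t$ steps equals $1/(8w-1)$ times the probability that a walk from $a$ survives $t$ steps. For a marked node, Kolmogorov's inequality shows that this probability is at least $1-t/(2w)^2\ge3/4$. We may therefore take $\theta_0=1/(11w)$.

Now let the start node choose uniformly among $N$ copies of $G_w$. Then
$$n\ge4Nw^3,\qquad W\ge w/11,\qquad W\Delta\ge1/44.\tag{6}$$
Choose $w:=\lfloor\min\{(z/3)^{1/2},(\bar z/19)^{1/3}\}\rfloor$ and $N:=\lfloor\bar z/(19w^3)\rfloor$. The instances belong to $\mathcal I(C,z,\bar z)$, with $n\gtrsim\bar z$ and $W^2\gtrsim\min\{z,\bar z^{2/3}\}$. For small enough $c_0$, Inequality (5) gives $B\gtrsim CH^2nW^2/\epsilon^2$, which proves (c). □

## C Proof of Theorem 2

Define
$$\gamma(\theta):=\sqrt{\frac{LH}{K\theta}},\qquad\gamma_x:=\gamma\big(\theta^\rho(x,\mu^*(x))\big),\qquad\eta^2:=\frac{LHC\bar Z^*}{K}.$$
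Sums weighted by $\theta^*$ range over its support. Assumption 1 gives $\sum_x\theta^*(x)\gamma_x^2\le\eta^2$. We may assume $\eta\le1$, since otherwise the right side of (1) exceeds $H$.

Let $\nu_V(x)$ be the standard deviation of $u+V(x')$ given $(x,\mu^*(x))$. We use three lemmas, proved in Appendices F.4 to F.6.

**Lemma 3.** *For $n$ i.i.d. copies of $X\in[-\lambda,\lambda]$, with probability at least $1-4\exp(-L)$,*
$$0\le\mathbb EX-\mathrm{LCB}[X]\le c\big(\sqrt{L\,\mathbb EX^2/n}+\lambda L/n\big).$$

**Lemma 4.** *Let $q^\circ\in[0,H-h+1]$, $\theta\in(0,1]$, and $a\ge0$. Suppose that every grid point $q$ satisfies*
$$0\le\theta(q^\circ-q)-\ell(q)\le\theta\big(a+c_1\gamma(\theta)|q^\circ-q|\big).$$
*Then $0\le q^\circ-\mathrm{Cert}_h(\ell)\le2a+(1+4c_1^2)H\gamma(\theta)^2$.*

**Lemma 5.** *Suppose that $0\le V\le V^*$ and that, on the support of $\theta^*$,*
$$\mathcal TV(x,\mu^*(x))-V(x)\le c\big(\gamma_x\nu_V(x)+H\gamma_x^2\big).\tag{7}$$
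*Let $R:=V^*-V$ and $\zeta_V(x)^2:=\mathbb E_{\mu^*}[(R(x')-R(x))^2\mid x]$. Then $\sum_x\theta^*(x)\zeta_V(x)^2\le cLH^2\eta^2$.*

**Step 1. The successful event.** Each statistic in Algorithm 2 is i.i.d. over its episodes after suitable conditioning:

- for group $(\mathrm I,h)$, condition on the groups $(\mathrm I,t)$ with $t>h$;
- for batch II, condition on batch I;
- for group $(\mathrm{III},h)$, condition on batches I and II and on the groups $(\mathrm{III},t)$ with $t>h$.

The algorithm computes at most $10H^2SOK$ confidence bounds. With probability at least $1-\xi$, all of them satisfy Lemma 3. We work on this event. Each group has at least $K/(6H)$ episodes, and batch II has at least $K/3$.

**Step 2. Pessimism and a first bound.** Each test is at most $\theta(q^\circ-q)$, where $\theta$ is the relevant occupancy under $\rho$. Here $q^\circ$ is $\mathcal T\bar V(x,o)$, its average under $\rho(\cdot|x)$, or $\mathcal T\hat V(x,o)$. So every certified value is at most $q^\circ$, also when $\theta=0$. Backward induction gives
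$$\bar V\le V^*,\qquad\hat V\le V^{\hat\mu}\le V^*.$$

The statistics in step 1 of the algorithm and in $\ell_1$ have second moment $\theta(\nu^2+(q^\circ-q)^2)$. Here $\nu$ is the corresponding conditional standard deviation of $u+\bar V(x')$ or $u+\hat V(x')$. By Lemmas 3 and 4, their certified values are within
$$c\big(\gamma(\theta)\nu+H\gamma(\theta)^2\big)\tag{8}$$
of $q^\circ$. In particular, both $\bar V$ and $\hat V$ satisfy (7).

Apply Proposition 1 to $\bar V$ and $\mu^*$. Since $\nu_{\bar V}(x)^2\le H^2\mathbb E_{\mu^*}[y^2|x]$, Inequality (7) and the Cauchy–Schwarz inequality give
$$\kappa^{\mu^*}\le c\big(\eta\sqrt{1+\kappa^{\mu^*}}+\eta^2\big),\qquad\text{and hence}\qquad\kappa^{\mu^*}\le c.\tag{9}$$

**Step 3. The refined bound.** Fix $x$ with $\theta^*(x)>0$. Let $o=\mu^*(x)$, $\theta=\theta^\rho(x,o)$, and $q^\circ=\mathcal T\hat V(x,o)$. The batch II statistic has mean $\theta\,\mathbb E[e|x,o]$ and second moment $\theta\Sigma(x)$, where
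$$\Sigma(x):=\mathbb E[e^2/p\mid x,o]\le H^2\,\mathbb E\Big[y^2+\frac{y^2}{m\psi(y)}\Bigm|x,o\Big].$$
By (9) and Proposition 1,
$$\sum_x\theta^*(x)\Sigma(x)\le cH^2(1+\Lambda/m).\tag{10}$$

Write $\bar R=V^*-\bar V$ and $\hat R=V^*-\hat V$. Since $q^\circ=V^*(x)-\mathbb E[\hat R(x')|x,o]$, we have
$$\hat V(x')-\bar V(x')+\bar V(x)-q=\big(\bar R(x')-\bar R(x)\big)-\big(\hat R(x')-\mathbb E[\hat R(x')|x,o]\big)+(q^\circ-q).$$
The conditional $L^2$ norm of this expression is at most $\zeta_{\bar V}(x)+\zeta_{\hat V}(x)+|q^\circ-q|$. Applying Lemmas 3 and 4 to $\ell_2$ therefore gives
$$\mathcal T\hat V(x,o)-\hat V(x)\le c\Big(\sqrt{\frac{L\Sigma(x)}{K\theta}}+\gamma_x\big(\zeta_{\bar V}(x)+\zeta_{\hat V}(x)\big)+H\gamma_x^2\Big).\tag{11}$$

**Step 4. Summation.** Pessimism and telescoping give
$$\mathrm{SubOpt}(\hat\mu)\le V^*(x_1)-\hat V(x_1)=\sum_x\theta^*(x)\big(\mathcal T\hat V(x,\mu^*(x))-\hat V(x)\big).$$
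Insert (11). By Assumption 1, the Cauchy–Schwarz inequality, and (10), its first term sums to at most the first term of (1). By the Cauchy–Schwarz inequality and Lemma 5, the other terms sum to at most $c\sqrt L\,H\eta^2$. This is the second term of (1). □

## D Proof of Theorem 3

**Suboptimality.** As before, assume $\eta\le1$ and work on the successful event, so that (9) holds. Both priorities satisfy $y^2/\psi(y)\le zy^2$. By Proposition 1, the quantity $\Lambda$ of Theorem 2 is at most $cz$.

The adaptive priority also satisfies
$$y^2/\psi_{\rm ad}(y)\le\min\{1,y\bar z^{1/3}\}\le\sqrt y\,\bar z^{1/6}.$$
The bound by $1$ gives $\Lambda\le Z^*$. The last bound, with Jensen's inequality, the Cauchy–Schwarz inequality, and Proposition 1, gives
$$\Lambda\le\bar z^{1/6}\sum_x\sqrt{\theta^*(x)^2\,\mathbb E_{\mu^*}[y|x]}\le c\,\bar z^{1/6}(\bar Z^*)^{1/2}.$$

**Storage.** Batches I and III store at most one tuple per episode. With $\psi_{\rm ob}$, an episode in batch II stores at most $mZ^\rho/z\le m$ tuples on average.

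For $\psi_{\rm ad}$, apply (8) to the pooled test $\mathbb I_x$. We have
$$\sum_x\theta^\rho(x)\,\gamma(\theta^\rho(x))^2=LHD^\rho/K\le1,$$
where the sum is over the support of $\theta^\rho$. The argument for (9) then gives $\kappa^\rho\le c$ whenever the confidence bounds of batch I hold. In that case, Proposition 1 bounds the expected number of tuples stored from an episode in batch II by
$$m\sum_x\theta^\rho(x)\,\mathbb E_\rho\Big[\frac1z+\frac y{\bar z^{1/3}}+y^2\Bigm|x\Big]\le cm.$$
Failure in batch I adds at most $\xi H\le1$ to this expectation. □

## E Proof of Theorem 4

The upper bounds are Corollary 1 with $z=H$ and $\bar z=HS$.

Appendix B applies to primitive actions as well. Decisions after timestep $T$ only add independent uniform indices and fair signs. Any actions beyond the first $2J$ leave the coins fair and are never played by $\rho$. The oblivious lower bound follows from Appendix B.2 with $T_0=\lfloor H/4\rfloor$ and $N=\lfloor S/3\rfloor$. When $S\ge\sqrt H$, the adaptive lower bound follows from (5) and (6) with $w=\lfloor\sqrt H/9\rfloor$ and $N=\lfloor S/(9w)\rfloor$.

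It remains to treat $H^\alpha\le S<\sqrt H$. In the rest of this proof, constants may depend on $\alpha$.

**Nesting.** Let $P$ be a template of length $T$ and win probability $1/2$, with parameters $(n,\theta_0,\Delta)$ as in Appendix B.3. We form $G_w[P]$ by replacing each walk step of $G_w$ with $8w-1$ consecutive blocks of $T$ timesteps, one block per interior position.

A chain that begins the walk step at an interior position $a$ waits for the block of $a$ and runs a copy of $P$ there. It moves to $a+1$ on a win and to $a-1$ on a loss. It then waits until the last block ends. A waiting node records the position and whether the chain has already moved. An absorbed chain waits throughout. We keep the marks only in those copies of $P$ that replace marked nodes of $G_w$.

Only one copy of $P$ is active at any timestep, so the width grows by at most $18w$. The length is at most $10w^3T$. The position has the same law as in $G_w$, so the win probability remains $1/2$. The parameter $n$ is multiplied by at least $4w^3$, $\theta_0$ by $1/(11w)$, and $\Delta$ by $1/(4w)$.

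**Parameters.** Let $r:=\lceil1/\alpha\rceil$ and $w_0:=\lfloor10^{-r}S/18\rfloor$, which is positive for large $H$. Let $w$ be the largest integer with
$$3w_0^2(10w^3)^r\le H/2.$$
Since $S<\sqrt H$, we have $w\ge1$. Moreover, $w^{3r}\asymp H/S^2$ and $w\le H^{1/(3r)}\le S^{1/3}$.

Start from $G_{w_0}$ and apply $P\mapsto G_w[P]$ a total of $r$ times. The result has length at most $H/2$. For large $H$, its width is at most $9w_0+18rS^{1/3}\le S$. It satisfies
$$n\ge w_0^3w^{3r}\gtrsim HS,\qquad W\ge11^{-r-1}w_0w^r\gtrsim(HS)^{1/3},\qquad W\Delta\ge44^{-r-1}.$$
For $\epsilon\le c_\alpha$, Inequality (5) gives $B\gtrsim CH^2(HS)^{5/3}/\epsilon^2$, as required. □

## F Proofs of Auxiliary Results

### F.1 Proof of Proposition 1

We drop $\mu$ from the notation. Let
$$f:=V/H,\qquad\phi(x):=\mathbb E[f(x')|x]-f(x),\qquad\Phi:=\sum_x\theta(x)|\phi(x)|.$$
Telescoping gives $\sum\theta\phi=-f(x_1)\ge-1$. Since $u\ge0$, we also have $\sum\theta\phi_+\le\kappa$. Hence $\Phi\le1+2\kappa$.

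Telescoping $f^2$ gives
$$\sum_x\theta(x)\,\mathbb E[(f(x')-f(x))^2|x]=-f(x_1)^2-2\sum_x\theta(x)f(x)\phi(x)\le2\Phi.\tag{12}$$

Next, let $a(x):=\mathbb E[|f(x')-f(x)|\mid x]$. List the decision points $x^1,x^2,\dots$ in order of timestep. Let $X_k$ be the first decision point of an episode that lies outside $\{x^1,\dots,x^k\}$, or $\bot$ if there is none. Then $X_k=X_{k-1}$ unless $X_{k-1}=x^k$. That event has probability $\theta(x^k)$, and on it $X_k$ is one transition from $x^k$.

Let $(X_k')$ be an independent copy, and consider the spread $\mathbb E|f(X_k)-f(X_k')|$. It is zero at both ends of the list. At step $k$, with $x=x^k$, Jensen's inequality gives two facts.

- If both copies are at $x$, their expected distance grows from $0$ to at least $a(x)-|\phi(x)|$.
- If exactly one copy is at $x$, their expected distance falls by at most $|\phi(x)|$.

So the spread changes by at least $\theta(x)^2a(x)-2\theta(x)|\phi(x)|$. Summing over $k$ yields
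$$\sum_x\theta(x)^2a(x)\le2\Phi.\tag{13}$$

Now $y\le u/H+|f(x')-f(x)|$, with $u/H\le1$ and $\sum\theta\,\mathbb E[u/H|x]\le1$. By (12) and (13), the first two sums in the proposition are at most $2+4\Phi$ and $1+2\Phi$. Both are at most $8(1+\kappa)$.

For the third, note that $(\theta\,\mathbb E[y|x])^3\le(\theta\,\mathbb E[y^2|x])(\theta^2\,\mathbb E[y|x])$. Hölder's inequality over the $D$ points in the support of $\theta$ gives
$$\sum_x\theta(x)\,\mathbb E[y|x]\le D^{1/3}\big(8(1+\kappa)\big)^{2/3}.\qquad\square$$

### F.2 Proof of Lemma 1

Let $\mathbb P_v$ be the law of the seed and of all pairs $(\omega_k,M_k)$. For $j\ne v_i$, let $\mathbb P_{v,i,j}$ be this law when both indices $v_i$ and $j$ bias the coin at $i$. We do not require this auxiliary instance to respect the storage budget.

The law of $\omega_k$ given the past is the same under both measures. Condition on the past and on $\omega_k$. The laws of the signs differ only if a coin was tossed at $i$ with index $j$. In that case the signs have likelihood ratio $1+\delta Y\sigma_{k,i}$, so $M_k$ has likelihood ratio $1+\delta Y\bar\sigma_{k,i}$. On the same event, $\bar\sigma_{k,i}$ has conditional mean zero under $\mathbb P_v$.

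We have $-\log(1+t)\le-t+t^2$ for $|t|\le1/2$. The chain rule therefore gives
$$\sum_i\sum_{j\ne v_i}\mathrm{KL}(\mathbb P_v\,\|\,\mathbb P_{v,i,j})\le\delta^2\,\mathbb E_v\sum_k\sum_{i\in F_k}\bar\sigma_{k,i}^2.$$
By Pinsker's and Jensen's inequalities, the average of $\mathrm{TV}(\mathbb P_v,\mathbb P_{v,i,j})$ over $(v,i,j)$ is at most $\delta\sqrt{\mathcal E/(2n(J-1))}$.

Let $v'$ agree with $v$ except that $v_i'=j$. Then $\mathbb P_{v,i,j}=\mathbb P_{v',i,v_i}$. Since $\hat\mu((v_i,+)|i)+\hat\mu((j,+)|i)\le1$, we get
$$\mathbb E_v[\hat\mu((v_i,+)|i)]+\mathbb E_{v'}[\hat\mu((v'_i,+)|i)]\le1+\mathrm{TV}(\mathbb P_v,\mathbb P_{v,i,j})+\mathrm{TV}(\mathbb P_{v'},\mathbb P_{v',i,v_i}).$$
Averaging over $(v,i,j)$ proves the lemma. □

### F.3 Proof of Lemma 2

Pinsker's inequality gives $\mathbb E[\mathbb E[\sigma_i|M]^2]\le2I(\sigma_i;M)$. By independence, $\sum_iI(\sigma_i;M)\le I(\sigma_1,\dots,\sigma_r;M)$, which is at most the entropy of $M$. By Kraft's inequality, this entropy is at most $\mathbb E|M|$. □

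### F.4 Proof of Lemma 3

Apply Bernstein's inequality to both tails of $X$ and of $X^2$. With probability at least $1-4\exp(-L)$,
$$|\overline X-\mathbb EX|\le\sqrt{\frac{2L\,\mathbb EX^2}n}+\frac{4\lambda L}{3n},\qquad|\overline{X^2}-\mathbb EX^2|\le\frac12\mathbb EX^2+\frac{5\lambda^2L}{3n}.$$
The second bound implies $\mathbb EX^2\le2\overline{X^2}+4\lambda^2L/n$. Inserting this into the first shows that $\mathrm{LCB}[X]\le\mathbb EX$. The second bound also implies $\overline{X^2}\le2\mathbb EX^2+2\lambda^2L/n$, which gives the other inequality. □

### F.5 Proof of Lemma 4

Write $\gamma=\gamma(\theta)$. If $\ell(q)>0$, then $q<q^\circ$, which proves the first inequality. If $c_1\gamma>1/2$, the second holds because $q^\circ\le H\le4c_1^2H\gamma^2$. Otherwise, every grid point $q<q^\circ-2a$ has $\ell(q)>0$, and the grid spacing is $1/K\le H\gamma^2$. □

### F.6 Proof of Lemma 5

All expectations are under $\mu^*$. Write $\zeta=\zeta_V$ and $\nu_*=\nu_{V^*}$. Let $\Gamma(x)$ be the positive part of the left side of (7), and let
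$$\Psi:=\sum_x\theta^*(x)R(x)\Gamma(x).$$
The Bellman equation gives $R(x)-\mathbb E[R(x')|x]\le\Gamma(x)$. Since $R\ge0$,
$$\mathbb E[R(x')^2|x]-R(x)^2\ge\zeta(x)^2-2R(x)\Gamma(x).$$
Sum this over the decision points of an episode from $x$ onward, including $x$. We obtain
$$R(x)^2+\mathbb E\Big[\sum\zeta^2\Bigm|x\Big]\le2\,\mathbb E\Big[\sum R\Gamma\Bigm|x\Big].\tag{14}$$
At $x_1$, this gives $\sum\theta^*\zeta^2\le2\Psi$. It remains to bound $\Psi$.

Fix $t>0$ and apply (14) at the first decision point with $R^2>t$. It shows that such a point occurs with probability at most $2\Psi/t$. By the law of total variance, the expected sum of $\nu_*^2$ from that point onward is at most $H^2$. Hence
$$\sum_x\theta^*(x)\nu_*(x)^2\,\mathbb I[R(x)^2>t]\le H^2\min\{1,2\Psi/t\}.$$
Integrate over $t\in(0,H^2)$, splitting at $H^2/K$. Since $1/K\le\eta^2$ and $\log K\le L$,
$$\sum_x\theta^*(x)\nu_*(x)^2R(x)^2\le H^2(H^2\eta^2+2L\Psi).$$
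Finally, $\nu_V\le\nu_*+\zeta$ and $R\le H$. Inequality (7) and the Cauchy–Schwarz inequality give
$$\Psi\le c\Big(\eta\sqrt{\textstyle\sum\theta^*\nu_*^2R^2}+H\eta\sqrt{2\Psi}+H^2\eta^2\Big)\le c\big(H\eta\sqrt{L\Psi}+H^2\eta^2\big).$$
Therefore $\Psi\le cLH^2\eta^2$, which proves the lemma. □
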